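# Achieving Zero Constraint Violation at the Optimal Rate with Only Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted constrained Markov decision processes (CMDPs) with a general policy parametrization. Bai, Bedi and Aggarwal obtained zero constraint violation with $\tilde O(\epsilon^{-4})$ samples, and later work reached $\tilde O(\epsilon^{-2})$ with violation $\epsilon$. Both results concern an average of iterates, hold in expectation, and require a bounded, Lipschitz score function. We show that an upper bound on the Fisher information can replace both requirements on the score. With $\tilde O(\epsilon^{-2})$ samples, our algorithm returns a single policy that, with high probability, is exactly feasible and $\epsilon$-optimal up to the usual approximation error. We also determine the optimal rate under gradient domination when the score has only $p$ bounded moments. The exponent of $1/\epsilon$ is $p/(p-1)$ for $1<p\le2$ if visited states can be revisited, and $(p+1)/(p-1)$ for $1<p\le3$ if they cannot.

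## 1 Introduction

In a CMDP, an agent maximizes a discounted reward while keeping other discounted quantities nonnegative. When these quantities describe safety, even a small violation may be unacceptable. Bai, Bedi and Aggarwal (2023), henceforth BBA, removed the violation for general parametrizations by applying a natural policy gradient method to a tightened problem. Mondal and Aggarwal (2024) later obtained the rate $\epsilon^{-2}$.

These analyses need the score $\nabla_\theta\log\pi_\theta$ to be bounded and Lipschitz. Boundedness already fails for Gaussian policies, and the Lipschitz constant of a neural policy can be very large. This leads to the question: *how much regularity of the policy class does zero violation at the optimal rate require?*

We answer it with matching upper and lower bounds.

- **Weaker assumptions.** In the sampling model used by BBA, bounded Fisher information suffices for the rate $\tilde O(\epsilon^{-2})$. No smoothness constant is needed. Their Assumption 5 and its error term $\epsilon_{bias2}$ also disappear.
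- **A stronger conclusion.** The last iterate is feasible with high probability. The dependence on the number $I$ of constraints drops from $I^4$ to logarithmic.
- **Sharp thresholds.** Two moments are exactly what the rate $\epsilon^{-2}$ needs with resets to visited states, and three are exactly what it needs without resets. Below these thresholds our exponents are optimal in both the accuracy and the Slater margin.

| Result | Score | Samples | Violation | Guarantee | Resets |
|---|---|---|---|---|---|
| BBA | bounded, Lipschitz | $H^8\epsilon^{-4}$ | zero | average, in expectation | yes |
| Mondal–Aggarwal (2024) | bounded, Lipschitz | $H^7\epsilon^{-2}$ | $\epsilon$ | average, in expectation | yes |
| Mondal–Aggarwal (2026) | bounded, Lipschitz | $\epsilon^{-4}$ | $\epsilon$ | last, in expectation | yes |
| **Theorem 1(a)** | **2 moments** | $H^7\epsilon^{-2}$ | **zero** | last, high probability | yes |
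| **Theorem 1(b)** | **3 moments** | $H^{6.5}\epsilon^{-2}$ | **zero** | last, high probability | **no** |
| **Theorem 2** (lower bound) | 2 moments | $\epsilon^{-3}$ | zero | any output policy | no |

*Table 1. Results for general parametrization, with $H=1/(1-\gamma)$. Logarithms, approximation errors, the dimension and other problem constants are suppressed. Earlier rates are as reported by their authors.*

## 2 Related Work

**Policy gradient with irregular scores.** Zhang, Erdogdu and Garg (2022) treat unconstrained problems with square-integrable scores. They also assume Hölder continuity and ergodicity, and their best rate is $\epsilon^{-4}$. Bedi et al. (2021) study stationarity for heavy-tailed policies. The closest estimator to ours is that of Montenegro et al. (2026), who reuse trajectories of regular policies and control adaptivity by a covering argument, as we do. Gradient domination is a standard route to global guarantees (Yuan, Gower and Lazaric 2022; Fatkhullin et al. 2023).

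**Policy gradient for constrained problems.** Ding et al. (2020) introduced the natural policy gradient primal-dual method on which the earlier rows of Table 1 build. Montenegro et al. (2024) prove last-iterate convergence under gradient domination of the Lagrangian. Ni and Kamgarpour (2023) keep all iterates feasible with a log barrier. Lu et al. (2026) give last-iterate rates for tabular and log-linear policies.

**Techniques we borrow.** We take the tightening of constraints from BBA. Ratio clipping is familiar from PPO (Schulman et al. 2017), and multiple importance sampling is due to Veach and Guibas (1995). Our sampler with resets combines trajectory trees and common random numbers (Kearns, Mansour and Ng 1999; Ng and Jordan 2000) with correlated sampling (Broder 1997; Kleinberg and Tardos 2002). The ascent argument is the one behind Ekeland's variational principle. The lower bound adapts the probabilistic chains of Arjevani et al. (2023), and its main new step is to fit a long chain into polylogarithmic dimension.

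## 3 Problem Formulation

The CMDP has state space $\mathcal S$, action space $\mathcal A$, initial law $\rho$, discount $\gamma$, reward $r\in[0,1]$ and constraint functions $g^1,\dots,g^I\in[-1,1]$. Write $H=1/(1-\gamma)$ and $J_y(\pi)=\mathbf E_\pi\sum_t\gamma^ty(s_t,a_t)$. Let $d^\pi$ be the normalized discounted state-action occupancy measure. Define
$$V_\kappa=\sup\{J_r(\pi):J_{g^i}(\pi)\ge\kappa\ \text{for all } i\}.$$
The supremum is over all policies, including mixtures. The goal is a feasible policy with reward close to $V_0$.

**Assumption 1 (Slater condition).** Some policy $\bar\pi$ has $J_{g^i}(\bar\pi)\ge\varphi>0$ for all $i$.

A sample is an initial draw from $\rho$, or one action together with its observed $r$, $g^i$ and next state. In the *online model*, the learner runs episodes from $\rho$ and may stop them at will. In the *reset model*, it may also return to any state it has visited. BBA use the latter, since they estimate $Q$ and $V$ by separate rollouts from the same sampled state.

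## 4 Proposed Approach

### 4.1 The Score Function and Its Properties

For $\theta\in\mathbb R^d$, let $\pi_\theta(a|s)$ be a positive density with respect to a $\sigma$-finite measure. Put $\psi_\theta=\nabla_\theta\log\pi_\theta$ and $F(\theta)=\mathbf E_{d^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]$. Throughout, $\pi_\theta(a|s)$, $J_r(\theta)$ and $J_{g^i}(\theta)$ are continuously differentiable in $\theta$, and $\psi_\theta$ has mean zero under $\pi_\theta(\cdot|s)$. No modulus of continuity is assumed.

**Assumption 2 (Moments).** For some $p\in(1,3]$, all $\theta$ and all unit vectors $u$,
$$\mathbf E_{d^{\pi_\theta}}|u\cdot\psi_\theta|^p\le G^p.$$

**Remark 1.** For $p=2$ this says $F(\theta)\preceq G^2\mathbf I$. It holds for every $p$ for Gaussian policies with fixed covariance and a mean with bounded Jacobian.

A *trajectory* is $\tau=(s_0,a_0,\dots,s_N,a_N)$, where $N$ is independent of the process and $\Pr(N\ge t)=\gamma^t$. Let $P_\theta$ be its law under $\pi_\theta$. The ratio $dP_{\theta'}/dP_\theta$ is a product of policy ratios, so the learner can compute it. Set
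$$B=3GH^{1/\min(p,2)},$$
and let $\mathrm{clip}$ denote projection onto $[-1,1]$.

**Lemma 1.** Let $w=dP_{\theta'}/dP_\theta$ and $\Delta=\|\theta'-\theta\|$. For $m\ge1$, let $Z=\mathrm{clip}(m(w-1))$. Under Assumption 2:

(a) $\mathbf E_\theta|w-1|\le B\Delta$;

(b) $P_\theta(w<1/2)\le(2B\Delta)^p$;

(c) both $\mathbf E_\theta|Z|^p$ and $\mathbf E_\theta|m(w-1)-Z|$ are at most $(3Bm\Delta)^p$.

### 4.2 A Conservative Clipped-Ratio Method

Fix $\kappa\in(0,\varphi)$ and $\Lambda=2H/\varphi$. Define the Lagrangian and its exact penalty by
$$J_L(\theta,\lambda)=J_r(\theta)+\sum_i\lambda_i(J_{g^i}(\theta)-\kappa),\qquad f(\theta)=\min_{\lambda\ge0,\ \|\lambda\|_1\le\Lambda}J_L(\theta,\lambda).$$
Then $f=\min_{0\le i\le I}f_i$, where $f_i(\theta)=\mathbf E_\theta Y_i$ and
$$Y_0=Hr(s_N,a_N),\qquad Y_i=Y_0+\Lambda\big(Hg^i(s_N,a_N)-\kappa\big).$$
We have $|Y_i|\le W:=H(1+2\Lambda)\le5H^2/\varphi$.

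The algorithm climbs $f$ in $K=2^Q$ epochs, numbered from $0$. Each epoch has $m$ steps of length at most $h=\ell/m$. Let $x_k$ be the iterate at the start of epoch $k$. The data are batches $\mathcal D_j$ of trajectories of *anchor* parameters $\bar\theta_j$.

**Batches with resets ($p\le2$).** We keep $n$ independent *scenarios*. A scenario consists of a length $N$, an initial state, an initially empty table of outcomes, and independent Poisson processes $\Pi_0,\Pi_1,\dots$ of points $(a,y,v)\in\mathcal A\times\mathbb R_+^2$ with intensity $da\,dy\,dv$. It assigns a trajectory $\tau(\theta)$ to each $\theta$ as follows.

- The action $a_t$ comes from the point of $\Pi_t$ with least $v$ among those with $y\le\pi_\theta(a|s_t)$. For finite $\mathcal A$, this is rejection sampling with shared proposals.
- The outcome of the action string $(a_0,\dots,a_t)$ is read from the table if present. Otherwise it is sampled by a reset to $s_t$ and stored.

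For fixed $\theta$ we have $\tau(\theta)\sim P_\theta$. Epoch $k$ has the single anchor $\bar\theta_0=x_k$, and $\mathcal D_0$ consists of the $n$ trajectories $\tau(x_k)$. Only trajectories that changed since the previous epoch cost new samples.

**Batches online ($p\le3$).** There are levels $j=0,\dots,Q$. Whenever $2^j$ divides $k$, set $\bar\theta_j=x_k$ and replace $\mathcal D_j$ by $2^jn$ fresh trajectories of $\pi_{x_k}$.

**Estimator.** At the current point $\theta$, put
$$E_j=\{dP_\theta/dP_{\bar\theta_j}\le2\},\qquad A_j=E_j\setminus\bigcup_{j'>j}E_{j'}.$$
Thus each trajectory is assigned to the largest batch that covers it. With $Z=\mathrm{clip}(m(dP_{\theta'}/dP_\theta-1))$, we estimate $f_i(\theta')-f_i(\theta)$ by
$$\hat\Delta_i(\theta,\theta')=\frac1m\sum_j\frac1{|\mathcal D_j|}\sum_{\tau\in\mathcal D_j}\Big(\mathbf 1_{A_j}\frac{dP_\theta}{dP_{\bar\theta_j}}ZY_i\Big)(\tau).\tag{1}$$

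**Algorithm 1.** The grid $\mathcal G$ and the other parameters are specified in Section 5.1.

1. Let $b_i$ be the mean of $Y_i$ over $n_0$ trajectories of $\pi_{\theta_0}$.
2. In each epoch, update the batches and repeat the following $m$ times.
   - At the current iterate $\theta_t$, use the model $\mathsf m_i(\theta')=\hat\Delta_i(\theta_t,\theta')$.
   - Choose $\theta'\in\mathcal G$ with $\|\theta'-\theta_t\|\le h$ to maximize $\min_i(b_i+\mathsf m_i(\theta'))$.
   - If this value is at least $\min_ib_i$, move to $\theta'$ and add $\mathsf m_i(\theta')$ to each $b_i$. Otherwise stay.
3. Output the last iterate $\theta_T$, where $T=Km$.

The grid search can take time exponential in $d$. When the value functions are smooth, a **linearized version** avoids it. This version uses
$$\mathsf m_i(\theta')=\frac1h\sum_{c=1}^d\hat\Delta_i(\theta_t,\theta_t+he_c)\,(\theta'-\theta_t)_c.$$
It maximizes the concave function $\min_i(b_i+\mathsf m_i)$ to accuracy $\xi$ on the ball of radius $h/2$ around $\theta_t$, and rounds to the nearest lattice point.

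## 5 Convergence Rate Results

**Assumption 3 (Domination).** There are $\beta\ge0$ and $C\ge1/G$ such that
$$V_\kappa-J_L(\theta,\lambda)\le\beta+C\|\nabla_\theta J_L(\theta,\lambda)\|$$
whenever $f(\theta)\ge f(\theta_0)-\epsilon$, $\lambda\ge0$ and $\|\lambda\|_1\le\Lambda$.

The following standard calculation shows that the Fisher and transfer assumptions of BBA imply this condition.

**Lemma 2.** Let $\pi^*_\kappa$ attain $V_\kappa$, let $A_\lambda^\theta$ be the advantage of $r+\sum_i\lambda_ig^i$ under $\pi_\theta$, and let $\omega=F(\theta)^\dagger\nabla_\theta J_L$. Suppose that, for the pairs $(\theta,\lambda)$ above,
$$\mathbf E_{d^{\pi^*_\kappa}}\big[((1-\gamma)\psi_\theta\cdot\omega-A^\theta_\lambda)^2\big]\le\epsilon_{bias},\qquad\big\|F(\theta)^\dagger\,\mathbf E_{d^{\pi^*_\kappa}}\psi_\theta\big\|\le C.$$
Then the inequality in Assumption 3 holds with $\beta=H\sqrt{\epsilon_{bias}}$. If $\|\psi_\theta\|\le G$ and $F\succeq\mu_F\mathbf I$, one may take $C=G/\mu_F$.

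**Remark 2.** BBA write their transfer assumption with $\pi^*$, but the proof of their Lemma 3 applies it at the optimum of the tightened problem. We also use it at the tightened optimum. We need it only on a superlevel set. This restriction matters, because unconstrained gradient domination on all of $\mathbb R^d$ already makes every policy nearly optimal (arXiv:2612.38297). Theorem 2 shows that Assumption 3 allows hard problems.

### 5.1 Global Convergence

For the grid version, set $c_d=m=1$. For the linearized version, suppose $J_r$ and all $J_{g^i}$ have $L_J$-Lipschitz gradients, and set $c_d=2\sqrt d$ and $m=\lceil32\sqrt d(1+\Lambda)L_JR\ell/\epsilon\rceil$. Here
$$R=4C\log(16W/\epsilon),\qquad\ell=R/K,\qquad\sigma=3B\ell,$$
and $Q$ is the least nonnegative integer for which $K=2^Q$ satisfies
$$128\,c_d(Q+1)KW\sigma^p\le\epsilon.\tag{2}$$
Such a $Q$ exists because $p>1$. The remaining parameters are
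$$\xi=\frac{\epsilon}{16T},\qquad\zeta=\frac{\xi}{WB\sqrt d},\qquad\mathcal G=\{\theta\in\theta_0+\zeta\mathbb Z^d:\|\theta-\theta_0\|\le R\},$$
$$D=3d\log\Big(1+\frac{2R}\zeta\Big)+\log\frac{16K(I+1)}\delta,\quad n=\lceil D\sigma^{-p}\rceil,\quad n_0=\Big\lceil\frac{512W^2}{\epsilon^2}\log\frac{8(I+1)}\delta\Big\rceil.$$
For $\epsilon\le H$, these choices give
$$K\sigma^p\le1,\qquad K\sigma=3BR\ge1,\qquad h\le C,\qquad R\ge11C,\qquad\zeta\sqrt d\le h.\tag{3}$$

The first lemma controls the estimation error, although the iterates depend on the reused data.

**Lemma 3.** With probability at least $1-\delta/4$, at every step and for every $i$,
$$|\mathsf m_i(\theta')-(f_i(\theta')-f_i(\theta_t))|\le\xi$$
for all $\theta'\in\mathcal G$ within distance $h$ of $\theta_t$. In the linearized version this holds on the whole ball of radius $h$.

The next lemma shows that few scenarios change in an epoch.

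**Lemma 4.** In one scenario, $\Pr(\tau(\theta)\ne\tau(\theta'))\le HG\|\theta-\theta'\|$.

Accurate increments then give global convergence without a smoothness bound.

**Lemma 5.** Suppose Assumptions 2 and 3 and the conclusion of Lemma 3 hold, and initially $|b_i-f_i(\theta_0)|\le\epsilon/16$ for all $i$. Then $f(\theta_T)\ge V_\kappa-\beta-\epsilon/2$.

These lemmas lead to the main result. The notation $\tilde O$ hides constants depending on $p$ and polylogarithmic factors, including those in $I$ and $1/\delta$.

**Theorem 1.** Let $\epsilon>0$, $\delta\in(0,1)$, $\beta+\epsilon\le H$ and $\kappa=\varphi(\beta+\epsilon/2)/H$. Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 returns $\theta_T$ with
$$J_{g^i}(\theta_T)\ge0\quad\text{for all }i,\qquad V_0-J_r(\theta_T)\le2\beta+\epsilon,$$
and uses the following number of samples.

(a) With resets and $1<p\le2$, it uses $\tilde O\big(dH^2GC\,(WBC/\epsilon)^{p/(p-1)}\big)$. For $p=2$ this is
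$$\tilde O\left(\frac{d\,(GC)^3}{(1-\gamma)^7\varphi^2\epsilon^2}\right).$$

(b) Online and with $1<p\le3$, it uses $\tilde O\big(dHBC\,(WBC/\epsilon)^{(p+1)/(p-1)}\big)$. For $p=3$ this is
$$\tilde O\left(\frac{d\,(GC)^3}{(1-\gamma)^{6.5}\varphi^2\epsilon^2}\right).$$

For smooth value functions, the linearized version has the same guarantee. The two displayed bounds then gain one factor $d$, and depend on $L_J$ only logarithmically.

**Remark 3.** Under the assumptions of BBA, Lemma 2 applies and Assumption 2 holds with $p=3$. The reward gap is then $2\sqrt{\epsilon_{bias}}/(1-\gamma)+\epsilon$, with no $\epsilon_{bias2}$ term. Their value functions are smooth, so the online linearized version applies. It runs in polynomial time, given routines to evaluate and sample the policy.

### 5.2 Matching Lower Bounds

**Theorem 2.** Fix $p\in(1,3]$ and $\varphi\in(0,1/4]$. For a sequence of $\epsilon\to0$, there is a known policy class and a family of finite CMDPs with $\gamma=1/2$ and $I=1$ having the following properties.

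1. Assumptions 1–3 hold with $\beta=\epsilon$ and with $\kappa$ as in Theorem 1. The quantities $d,G,C$ are polylogarithmic in $1/(\varphi\epsilon)$.
2. Suppose a learner returns a feasible policy with reward gap at most $2\beta+\epsilon$, with probability at least $1/4$ on every member. Then its sample budget is at least $(\varphi\epsilon)^{-p/(p-1)}$ with resets, and at least $(\varphi\epsilon)^{-(p+1)/(p-1)}$ online.

The learner may run and return policies outside the class.

**Remark 4.** Consequently, no bound polynomial in $d,G,C$ has a smaller exponent of $1/(\varphi\epsilon)$ than Theorem 1. With bounded Fisher information, the optimal rate is $\epsilon^{-2}$ with resets and $\epsilon^{-3}$ without them.

## 6 Conclusion

Zero violation at the rate $\epsilon^{-2}$ needs neither a bounded nor a Lipschitz score. It needs two moments with resets and three without, and neither number can be lowered.

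Several limitations remain. We do not claim optimal powers of $H$, $d$ or $GC$. Our polynomial running time requires smooth value functions. The constants in the assumptions must be known, and policies used during training may be infeasible. The lower bounds concern Assumptions 1–3, and we have not proved them under the stronger hypotheses of Lemma 2.

## A Proofs of Auxiliary Lemmas

We use three standard inequalities. In the first two, $X_t$ is a martingale difference sequence.

- **von Bahr–Esseen.** For $1\le p\le2$, $\mathbf E|\sum X_t|^p\le2\sum\mathbf E|X_t|^p$.
- **Burkholder.** For $p\ge2$, $\|\sum X_t\|_p\le(p-1)\|(\sum X_t^2)^{1/2}\|_p$.
- **Bernstein.** Let $|X|\le b$ and $\mathbf EX^2\le v$. With probability at least $1-2e^{-D}$, the mean of $n$ independent copies is within $\sqrt{2vD/n}+4bD/(3n)$ of $\mathbf EX$.

### A.1 Proof of Lemma 1

For a unit vector $u$, the variables $X_t=u\cdot\psi_\theta(s_t,a_t)$ are martingale differences with $\sum_t\gamma^t\mathbf E|X_t|^p\le HG^p$. Let $S_\theta=\sum_{t\le N}\psi_\theta(s_t,a_t)$. We first show
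$$\|u\cdot S_\theta\|_{L^p(P_\theta)}\le B.\tag{4}$$

For $p\le2$, conditioning on $N$ gives $\mathbf E|u\cdot S_\theta|^p\le2HG^p$, which suffices.

For $p>2$, put $q=p/2$. Young's convolution inequality and $1-\gamma^{1/q}\ge1/(qH)$ give
$$\sum_k\gamma^k\Big(\sum_{t\le k}X_t^2\Big)^q\le(qH)^q\sum_t\gamma^t|X_t|^p.$$
Hence $\mathbf E(\sum_{t\le N}X_t^2)^q\le(qH)^qG^p$. Burkholder's inequality bounds the left side of (4) by $2\sqrt{3H/2}\,G\le B$.

Now let $\theta_x=\theta+x(\theta'-\theta)$ and $w_x=dP_{\theta_x}/dP_\theta$. Then $\partial_xw_x=w_xS_{\theta_x}\cdot(\theta'-\theta)$. Integrating over $x\in[0,1]$ and using (4) proves (a). The same calculation for $w_x^{1/p}$, with Minkowski's inequality, gives
$$\|z\|_{L^p(P_\theta)}\le B\Delta/p,\qquad z:=|w^{1/p}-1|.$$
If $w<1/2$, then $z>1-2^{-1/p}\ge1/(2p)$. Markov's inequality proves (b).

For (c), put $X=3pz$, so that $\|X\|_p\le3B\Delta$. We have $|w-1|\le(1+z)^p-1$. This is at most $X$ when $z\le1$, and at most $X^p$ when $z>1$. In both cases,
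$$|Z|\le mX,\qquad m|w-1|\,\mathbf 1\{m|w-1|>1\}\le(mX)^p.$$
Taking expectations proves (c). ∎

### A.2 Proof of Lemma 2

Feasibility of $\pi^*_\kappa$ gives $V_\kappa\le J_L(\pi_\kappa^*,\lambda)$. The performance difference identity, with expectations under $d^{\pi^*_\kappa}$, gives
$$J_L(\pi^*_\kappa,\lambda)-J_L(\theta,\lambda)=H\,\mathbf EA_\lambda^\theta=H\,\mathbf E[A_\lambda^\theta-(1-\gamma)\psi_\theta\cdot\omega]+(F^\dagger\mathbf E\psi_\theta)\cdot\nabla_\theta J_L.$$
Apply Cauchy–Schwarz to each term. ∎

## B Analysis of the Sampling Procedure

### B.1 Proof of Lemma 3

First fix the anchors and a pair $\theta,\theta'$ satisfying
$$\|\theta'-\theta\|\le h,\qquad\|\theta-\bar\theta_j\|\le2^j\ell.\tag{5}$$
Every pair used by the algorithm satisfies (5). Lemma 1 gives
$$\mathbf E_\theta|Z|^p\le\sigma^p,\qquad P_\theta(E_j^c)\le(2^j\sigma)^p.$$

*Bias.* The expectation of the level-$j$ average in (1) is $\mathbf E_\theta[\mathbf 1_{A_j}ZY_i]$. The sets $A_j$ are disjoint and their union contains $E_0$. The sum of these expectations therefore differs from $m(f_i(\theta')-f_i(\theta))$ by at most $2W\sigma^p$. One term $W\sigma^p$ comes from clipping and the other from $E_0^c$.

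*Variance.* We claim that $\mathbf E_\theta[\mathbf 1_{A_j}Z^2]\le2^{j+1}\sigma^p$.

- If $p\le2$, this follows from $Z^2\le|Z|^p$.
- If $p>2$ and $j<Q$, then $A_j\subset E_{j+1}^c$. Hölder's inequality gives the bound $\sigma^2(2^{j+1}\sigma)^{p-2}\le2^{j+1}\sigma^p$.
- If $p>2$ and $j=Q$, then $\mathbf E_\theta Z^2\le\sigma^2\le\sigma^{p-1}\le K\sigma^p$ by (3).

Each summand at level $j$ is thus bounded by $2W$ and has second moment at most $2^{j+2}W^2\sigma^p$. There are $2^jn\ge2^jD\sigma^{-p}$ summands. By Bernstein's inequality, their average deviates from its expectation by at most $6W\sigma^p$, except with probability $2e^{-D}$.

*Uniformity.* Each of $\theta$ and $\theta'$ has at most $(1+2R/\zeta)^d$ possible values. This also covers the $d$ points $\theta+he_c$.

Online, condition on the past when a level-$j$ batch is drawn. Its summands involve only the anchors of levels at least $j$. These anchors are already determined and stay fixed while the batch is used. Take a union bound over the fewer than $2K$ batches, over $i$, and over pairs satisfying (5) at those levels.

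With resets, imagine that all trajectories $\tau(x)$, $x\in\mathcal G$, are generated in advance. Revealing table entries only when needed does not change their joint law. For each fixed anchor the batch is i.i.d., so take a union bound over $i$ and over triples $(\bar\theta_0,\theta,\theta')$.

In either model the failure probability is at most $\delta/4$. Otherwise, by (2), every estimate used satisfies
$$|\hat\Delta_i(\theta,\theta')-(f_i(\theta')-f_i(\theta))|\le8(Q+1)W\sigma^p/m\le\xi/c_d.$$
This proves the lemma for the grid version.

For the linearized version, Taylor's theorem bounds the model error by $\xi/2+\sqrt d(1+\Lambda)L_Jh^2$. The choice of $m$ makes the second term at most $\epsilon h/(32R)=\xi/2$. ∎

### B.2 Proof of Lemma 4

Consider two action densities $\pi,\pi'$. The earliest Poisson point below $\max(\pi,\pi')$ also lies below $\min(\pi,\pi')$ with probability
$$\frac{\int\min(\pi,\pi')}{\int\max(\pi,\pi')}\ge1-\|\pi-\pi'\|_1.$$
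In that case both densities select the same action.

Run the scenario for all $\theta_x=\theta+x(\theta'-\theta)$ with rational $x\in[0,1]$. At a fixed state $s$, apply a union bound over a finite partition of $[0,1]$ and then refine the partition. This shows that the selected actions fail to all agree with probability at most
$$\int_0^1e_x(s)\,dx,\qquad e_x(s)=\mathbf E_{a\sim\pi_{\theta_x}(\cdot|s)}|\psi_{\theta_x}\cdot(\theta'-\theta)|.$$

Ignoring the stopping time, let $\mu_t$ be the subprobability law of $s_t$ on the event that all these runs agree before action $t$. For rational $x$, it is dominated by the law of $s_t$ under $\pi_{\theta_x}$. That law is continuous in total variation by Lemma 1(a), so the domination holds for every $x$. Summing over the first disagreement time gives
$$\Pr(\tau(\theta)\ne\tau(\theta'))\le\int_0^1\sum_t\gamma^t\int e_x\,d\mu_t\,dx\le HG\|\theta'-\theta\|.\qquad∎$$

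## C Proof of Lemma 5

Let $b_i^t$ be the stored values at step $t$, and define
$$e_i^t=b_i^t-f_i(\theta_t),\qquad\tilde f_t=\min_i(f_i+e_i^t),\qquad U_t=\tilde f_t(\theta_t)=\min_ib_i^t.$$
Lemma 3 gives $|e_i^t|\le\epsilon/16+T\xi=\epsilon/8$. The acceptance rule makes $U_t$ nondecreasing. Put $V=V_\kappa-\beta-\epsilon/8$ and $u_t=(V-U_t)_+$.

**A nearby point improves the penalty.** Suppose $u_t>0$ and let $\alpha=u_t/(2C)$. Let $z$ maximize $\tilde f_t(\theta)-\alpha\|\theta-\theta_t\|$ on the ball of radius $h/2$ around $\theta_t$. We claim
$$\tilde f_t(z)\ge U_t+\frac{h}{4C}u_t.\tag{6}$$
If $z$ is on the boundary, this follows by comparing $z$ with $\theta_t$.

If $z$ is interior, every directional derivative of $\tilde f_t$ at $z$ in a unit direction is at most $\alpha$. That is,
$$\max_{\|v\|\le1}\ \min_{i\text{ active at }z}\nabla f_i(z)\cdot v\le\alpha.$$
By the minimax theorem, there are convex weights $q_i$ on the active indices with $\|\sum_iq_i\nabla f_i(z)\|\le\alpha$. The function $\sum_iq_if_i$ equals $J_L(\cdot,\lambda)$ for $\lambda_i=\Lambda q_i$, $i\ge1$. Also
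$$f(z)\ge U_t-\epsilon/8\ge U_0-\epsilon/8\ge f(\theta_0)-\epsilon/4.$$
So Assumption 3 applies at $z$, and
$$\tilde f_t(z)=\sum_iq_i(f_i(z)+e_i^t)\ge V-C\alpha=U_t+u_t/2.$$
Since $h\le C$, this proves (6).

**The algorithm captures this improvement.** Rounding to the lattice moves a point by at most $\zeta\sqrt d/2\le h/2$. By Lemma 1(a), it changes each $f_i$ by at most $\xi$. All points within $h$ of $\theta_t$ lie within $Th=R$ of $\theta_0$.

The grid version therefore achieves $U_{t+1}\ge\tilde f_t(z)-2\xi$. The linearized version incurs three model errors, one optimization error and one rounding error, so it achieves $U_{t+1}\ge\tilde f_t(z)-5\xi$. In both versions, and also when $u_t=0$,
$$u_{t+1}\le\Big(1-\frac h{4C}\Big)u_t+5\xi.$$
Using $u_0\le2W$, $Th=R$ and $R\ge11C$, we obtain
$$u_T\le2We^{-R/(4C)}+\frac{20C\epsilon}{16R}\le\frac\epsilon4.$$
Hence $f(\theta_T)\ge U_T-\epsilon/8\ge V_\kappa-\beta-\epsilon/2$. ∎

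## D Proof of Theorem 1

By Hoeffding's inequality, the initial estimates have error at most $\epsilon/16$ with probability at least $1-\delta/4$. We work on this event and that of Lemma 3, so Lemma 5 applies.

### D.1 The Objective

Mixing any feasible policy with $\bar\pi$, with weight $\kappa/\varphi$ on $\bar\pi$, gives
$$V_\kappa\ge V_0-H\kappa/\varphi=V_0-\beta-\epsilon/2.$$
Thus $J_r(\theta_T)\ge f(\theta_T)\ge V_0-2\beta-\epsilon$.

### D.2 The Constraints

Suppose a constraint is violated. Then $v:=\kappa-\min_iJ_{g^i}(\theta_T)>\kappa$. Mix $\pi_{\theta_T}$ with $\bar\pi$, giving $\bar\pi$ the weight $v/(\varphi-\kappa+v)\le v/\varphi$. Every constraint value of the mixture is at least $\kappa$, so $V_\kappa\ge J_r(\theta_T)-Hv/\varphi$. It follows that
$$f(\theta_T)=J_r(\theta_T)-\Lambda v\le V_\kappa-Hv/\varphi<V_\kappa-\beta-\epsilon/2.$$
This contradicts Lemma 5.

### D.3 The Sample Count

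Put $\Xi=c_dWBC/\epsilon$. Minimality of $Q$ in (2) gives
$$\sigma^{-1}=\tilde O(\Xi^{1/(p-1)}),\qquad K=\tilde O(BC\,\Xi^{1/(p-1)}),\qquad n=\tilde O(d\,\Xi^{p/(p-1)}).$$
With probability at least $1-\delta/4$, all geometric lengths drawn are $\tilde O(H)$.

Online, the algorithm draws $n_0+(Q+1)Kn$ trajectories.

With resets, apply Lemma 4, Bernstein's inequality and a union bound over pairs of grid points. With probability at least $1-\delta/4$, any two grid points within distance $\ell$ have different trajectories in only $O(nHG\ell+D)$ scenarios. The number of full or partial rollouts is then
$$n_0+n+O(nHGR+KD)=n_0+O(nHGR),$$
because $KD\le K\sigma^pn\le n$.

In both stated ranges of $p$, the term $n_0=\tilde O(\Xi^2)$ is dominated. Multiplying by $\tilde O(H)$ proves (a) and (b). For the linearized version, $\Xi$ grows by $2\sqrt d$, and $L_J$ enters the count only through the logarithm in $D$. ∎

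## E Proof of Theorem 2

Auxiliary notation in this appendix is local. Let $\nu$ be a large integer, and set
$$L=2^\nu,\quad m=L^{-p},\quad b=5\nu,\quad\eta=\nu^{-5},\quad\eta'=\eta/b,\quad\epsilon_0=\nu^3mL,\quad\beta=\epsilon=4\epsilon_0/\varphi.$$
Asymptotic notation refers to $\nu\to\infty$, and "poly" means $\nu^{O(1)}$.

The instance hides a chain of keys. Knowing one key lets the learner discover the next, but only in a rare state. The policy stores just $O(\nu)$ keys at a time, which keeps its dimension small.

### E.1 Construction

**The tour.** Traverse a complete binary tree of height $\nu$ depth first, visiting each leaf once and each internal node three times. Number the visits $1,\dots,n$. Let $w_i=2^{\text{height}}$ at visit $i$, and let $w_0=L$. Consecutive values $w_i$ differ by a factor of at most two. Put $t_0=0$ and $t_{i+1}=t_i+w_i$.

The *span* of a node is $[t_i,t_{j+1}]$, where $i$ and $j$ are its first and last visits. Its length lies between $w_i$ and $3(\nu+1)w_i$. Spans at the same height have disjoint interiors.

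For $1\le i\le n$, let $\varrho_i$ be the piecewise linear hat on $[t_{i-1},t_{i+1}]$ with $\varrho_i(t_i)=1$. Let $\varrho_0$ equal $1$ for $t\le0$, decrease linearly to $0$ at $t_1$, and vanish afterwards. Then $\sum_{i=0}^n\varrho_i=1$ on $(-\infty,t_n]$. For $i\ge1$, define
$$\mu_i=\int\varrho_i\in[\tfrac34w_i,\tfrac32w_i],\qquad R_i(t)=\mu_i^{-1}\int_{-\infty}^t\varrho_i.$$
We have $R_i\ge R_{i+1}$. This is clear outside $[t_i,t_{i+1}]$, and on that interval the difference is concave with nonnegative endpoint values.

For $1\le i<n$, let $s(i)$ be the next visit to the same node, or $i+1$ if there is none. Define
$$a_j=2\mu_j+\sum_{s(i)=j}a_i\quad(j<n),\qquad a_n=\nu^4L.$$
For $j<n$, unrolling the recursion sums $2\mu_i$ over distinct visits in one subtree. Hence $a_j=O(\nu w_j)$ and $\sum_{j<n}a_j=O(\nu^2L)$.

**Parameters.** At each height use 60 *registers* $u\in\mathbb R^b$, of scale $w=2^{\text{height}}$. Assign a register to each visit according to its height, the node's left-to-right position modulo 20, and its visit number at that node.

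Give visit $i$ a $C^1$ *window* $\omega_i(t)\in[0,1]$ with $|\omega_i'|\le2/w_i$. It equals $1$ within $4w_i$ of the node's span and $0$ beyond $5w_i$. For the root, take $\omega_i\equiv1$. Visits sharing a register have disjoint windows. Each $t$ lies in the supports of $O(\nu)$ windows.

The parameter $\theta$ consists of a scalar $\theta^{tr}$, the scalar $t/L$, and the vector $wu/L$ for each register. Thus $d=O(\nu^2)$. Take $\theta_0=0$.

Let $S$ be the odd $C^1$ function whose derivative is $1$ on $[0,1-2\eta']$, decreases linearly to $0$ at $1$, and then vanishes. Then $|S|\le1-\eta'$. Put $\chi(y)=|y|-|S(y)|$ and
$$q(t,u)=\int_0^t(2\varrho_0-1)-\sum_{\text{registers}}w\sum_{c=1}^b\chi(u_c)\ \le L.$$

**The CMDP.** An instance is given by keys $z_1,\dots,z_n\in\{\pm1\}^b$. An action is a sign $\varsigma$ and two strings in $\{\pm1\}^b$. The policy draws these components independently, and unused ones uniformly. After one step, the process enters an absorbing state with $r=g=0$. The initial states are listed below, and the remaining probability goes to the absorbing state.

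*Trade state*, with probability $1/4$. Here $(r,g)=(1,-4\varphi)$ if $\varsigma=1$, and $(0,4\varphi)$ otherwise. The policy chooses $\varsigma=1$ with probability $x=(1+S(\theta^{tr}))/2$.

*Penalty state*, with probability $1/2$. The loss is $\mathbf 1\{\varsigma=-1\}$. The policy chooses $\varsigma=-1$ with probability $S((1-\eta)m(2L-q))$.

*Test states.* Each test has a weight, a profile and a payoff $\mathsf T$. Its probability is $m$ times its weight, and its loss is $(1-\varsigma\mathsf T)/2$. The policy draws $\varsigma$ with mean $1-\eta$ times the profile. For each key $i$ in the test, it submits a string with coordinate means $\omega_i(t)S(u_c)$, using the register of visit $i$. Let $\hat M_i$ indicate an exact match with $z_i$, and let $\hat X_i$ be the fraction of matching coordinates. Set $\hat M_0=\hat X_0=1$.

| Test | Weight | Profile | Payoff |
|---|---|---|---|
| Hold $i$, $1\le i<n$ | $a_i$ | $R_i-R_{s(i)}$ | $\hat M_i$ |
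| Hold $n$ | $a_n$ | $R_n$ | $\hat M_n$ |
| Link $i$, $0\le i<n$ | $\eta w_i$ | $\alpha_i$ | $(\hat M_i\hat X_{i+1}+\hat M_{i+1}\hat X_i)/2$ |

The $C^1$ function $\alpha_i\in[0,1]$ equals $1$ on $[t_i,t_{i+1}]$, vanishes at distance at least $w_i$ from this interval, and has $|\alpha_i'|\le2/w_i$. For $i=n-1$, use the interval $[t_{n-1},t_{n+1}]$ instead. On the support of any profile, the windows of its keys equal $1$.

The total weight is $A=a_n+O(\nu^2L)$. Since $mA=o(1)$, the initial distribution is well defined.

In the penalty and test states, $r=0$ and $g$ is minus the loss. Let $\Gamma\ge0$ be the expected loss. For any policy, with $x$ its probability of $\varsigma=1$ in the trade state,
$$J_r=x/4,\qquad J_g=\varphi(1-2x)-\Gamma.\tag{7}$$
A policy that knows the keys attains $\Gamma=0$. So Assumption 1 holds, and $V_\kappa=x_\kappa/4$ with $x_\kappa=(1-\kappa/\varphi)/2$.

### E.2 Verification of Assumption 2

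In the trade state, the score has norm at most $1/\eta'$.

In the penalty state, both signs have probability at least $\min\{(1-\eta)mL,\eta'\}$. These probabilities have gradients of norm at most $mL\sqrt d$. So the score is at most poly.

Consider hold $i$ or link $i$, and put $w=w_i$. Each binary component of the action takes each value with probability at least $\eta'/2$, and its mean has gradient $O(L/w)$. So the score is at most $\mathrm{poly}\cdot L/w$, while the state has probability at most $\mathrm{poly}\cdot mw$. At any $\theta$, only $O(\nu)$ tests have nonzero score. Since $mw(L/w)^p\le1$, Assumption 2 holds with $G=\mathrm{poly}$.

### E.3 Verification of Assumption 3

Using the register of visit $i$, define
$$M_i=\prod_c\frac{1+z_{i,c}S(u_c)}2,\qquad X_i=\frac1b\sum_c\frac{1+z_{i,c}S(u_c)}2,$$
with $M_0=X_0=1$. Let $\Phi(t,u)$ be $q$ plus the sum over tests of weight times profile times payoff, with $M,X$ in place of $\hat M,\hat X$. Where $\Gamma<1/4$, the function $S$ in the penalty state is in its linear range, and
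$$\Gamma=\frac m2\big[A-(1-\eta)(\Phi-2L)\big].\tag{8}$$

Put $\vartheta=\eta^2/(8b)$. Call $(t,u)$ *flat* if $|\partial_t\Phi|<1/2$ and $|\partial_{u_c}\Phi|<\vartheta w$ for every coordinate of every register, where $w$ is that register's scale.

**Claim.** At a flat point, $\Phi\ge a_n-O(\nu L)$.

*Proof.* If some $|u_c|\ge1$, then $|\partial_{u_c}\Phi|=w$. So all $|u_c|<1$ at a flat point, and the register sum in $q$ is $O(L)$.

Suppose $\alpha_i(t)=1$. Let $\{j,j'\}=\{i,i+1\}$ with $j\ge1$, and suppose $M_{j'}>\eta$. Consider a coordinate $y=z_{j,c}u_c$ of the register of visit $j$. Visits sharing this register have disjoint windows, so every test term is nondecreasing in $y$. If $y\le1-2\eta'$, link $i$ and $q$ together give
$$\partial_y\Phi\ge\frac{\eta^2w_i}{4b}S'(y)+w_j(1-S'(y))\ge\vartheta w_j.$$
This contradicts flatness. Hence $M_j\ge(1-\eta')^b\ge1-\eta$. Exchanging $j$ and $j'$ shows that
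$$M_i,M_{i+1}\ \text{are both}\ \le\eta\ \text{or both}\ \ge1-\eta.\tag{9}$$

The links contribute $O(\eta\nu)$ to the time derivative. Therefore
$$\partial_t\Phi=-1+2\varrho_0+\sum_{j=1}^n\frac{\varrho_j}{\mu_j}\Big(a_jM_j-\sum_{s(i)=j}a_iM_i\Big)+o(1).\tag{10}$$
This equals $1+o(1)$ for $t\le0$ and $-1+o(1)$ for $t\ge t_{n+1}$.

Now let $t\in[t_i,t_{i+1}]$ with $i<n$, so that only $\varrho_i$ and $\varrho_{i+1}$ can be nonzero. Note that $\eta a_j/\mu_j=o(1)$ uniformly in $j$.

- In the first case of (9), we have $i\ge1$ because $M_0=1$. Then (10) is at most $-1+o(1)$.
- In the second case, each relevant bracket is at least $2\mu_j-\eta a_j$. Then (10) is at least $1-o(1)$.

A flat point must therefore have $t\in[t_n,t_{n+1}]$. There $\alpha_{n-1}=1$, so (9) and (10) force $M_n\ge1-\eta$. The last bracket in (10) is then at least $a_n/2$, and flatness gives $a_nR_n'(t)\le4$. Since $R_n'$ decreases on this interval of length $L$, we get $a_n(1-R_n(t))\le4L$. Finally $q\ge-O(\nu L)$ and all test terms are nonnegative, so
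$$\Phi\ge(1-\eta)(a_n-4L)-O(\nu L)=a_n-O(\nu L).\qquad\square$$

Consider a point with $\Gamma=O(\nu\epsilon_0)$. If it is flat, (8) and the claim give $\Gamma=O(m\nu^2L)\le\epsilon_0$. If it is not flat, then $\|\nabla_\theta\Gamma\|\ge mL\vartheta/4$. In both cases,
$$\Gamma\le\epsilon_0+C_0\|\nabla_\theta\Gamma\|,\qquad C_0=O(\nu^4/\vartheta).\tag{11}$$

Here $\Lambda=4/\varphi$ and $\kappa=3\epsilon_0$. Equation (7) gives
$$V_\kappa-J_L(\theta,\lambda)=(\tfrac14-2\varphi\lambda)(x_\kappa-x)+\lambda\Gamma.\tag{12}$$
At $\theta_0$ we have $x=1/2$ and $\Gamma=O(\nu\epsilon_0)$. Hence, whenever $f(\theta)\ge f(\theta_0)-\epsilon$, expression (12) is at most $O(\nu\epsilon)$ for every $\lambda\in[0,\Lambda]$.

Taking $\lambda=1/(8\varphi)$ gives $\Gamma=O(\nu\epsilon_0)$, so (11) applies. Taking $\lambda=0$ and $\lambda=\Lambda$ gives $x=1/2+o(1)$, so $\partial x/\partial\theta^{tr}=1/2$. Consequently,
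$$\|\nabla_\theta J_L\|\ge\max\big\{\tfrac12|\tfrac14-2\varphi\lambda|,\ \lambda\|\nabla_\theta\Gamma\|\big\}.$$
By (11), expression (12) is at most $\Lambda\epsilon_0+(2+C_0)\|\nabla_\theta J_L\|$. This is Assumption 3 with $\beta=\Lambda\epsilon_0=\epsilon$ and $C=\mathrm{poly}$.

### E.4 The Sample Bound

By (7), a feasible policy has reward gap at least $\Gamma/(8\varphi)$. A successful output therefore has $\Gamma\le24\varphi\epsilon=96\epsilon_0$. A policy that submits $z_n$ in hold $n$ with probability at most $1/2$ has $\Gamma\ge ma_n/4=\nu\epsilon_0/4$. So, for large $\nu$, a successful output must submit $z_n$ there with probability greater than $1/2$.

Draw the keys independently and uniformly, and let $N$ be the sample budget. We reveal keys to the learner as follows.

*Online.* Suppose keys $1,\dots,k$ have been revealed, starting from $k=0$. When link $k$ is drawn, reveal key $k+1$ before the learner acts. Revealing $z_n$ requires passing the $L$ links with $w_k=1$. Each episode makes such a passage with conditional probability at most $m$. If $N\le L^{p+1}/10$, Markov's inequality shows that $z_n$ is revealed with probability at most $Nm/L\le1/10$.

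*With resets.* Fix $k$ with $w_k=1$, and reveal keys $1,\dots,k$ at the start. Reveal all keys if link $k$ is ever drawn. If $N\le L^p/10$, this happens with probability at most $Nm\le1/10$.

In both models, every test in which the learner acts involves either only revealed keys or only hidden keys. In the latter case, the loss is exactly $1/2$ unless a submitted string equals its hidden key.

Compare the real interaction with one in which such tests always return $1/2$. In the modified interaction, the hidden keys remain uniform given the learner's history. The two interactions therefore differ with probability at most $2N2^{-b}=o(1)$. If $z_n$ remains hidden in the modified interaction, the output gives it probability greater than $1/2$ with chance at most $2^{-b}$.

The success probability, averaged over the keys, is thus at most $1/10+o(1)<1/4$. Some instance attains this bound. Finally, $(\varphi\epsilon)^{-1}=L^{p-1}/(4\nu^3)$, so for large $\nu$,
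$$L^p/10\ge(\varphi\epsilon)^{-p/(p-1)},\qquad L^{p+1}/10\ge(\varphi\epsilon)^{-(p+1)/(p-1)}.$$
Also $\nu=O(\log(1/(\varphi\epsilon)))$, so $d,G,C$ are polylogarithmic as claimed. ∎
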